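\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{microtype}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Lam}{\Lambda}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Bt}{\widetilde{B}}
\newcommand{\Lt}{\widetilde{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Top-K Exterior Power Persistence without the Barcode:
Relative Approximation in Near-Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Top-K Exterior Power Persistence without the Barcode}
\institute{}

\maketitle

\begin{abstract}
The largest bar lengths $L_1\ge\dots\ge L_K$ of an exterior power $\Lam^iM$ can be read off
the barcode of $M$ in near-linear time, but that barcode is expensive to obtain.
We study the problem when only a filtered complex of size $n$ is given. We assume a fixed
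finite field, finite bars and integer filtration values at most $\Phi$, and we suppress
factors polylogarithmic in $n\Phi$. For fixed $i$ and $\eps$, we compute in $\Ot(n^2)$
Monte Carlo time and $\Ot(n)$ space a barcode in which \emph{every} bar is correct up to
$\eps$ times its own length, the Betti curve is correct up to a factor $1-\eps$, and, for all
$K$ at once, the $K$-th largest length in the $i$-th exterior power lies between
$(1-\eps)L_{\lfloor(1+\eps)K\rfloor}$ and $(1+\eps)L_K$. The error in the index $K$ is absent
for $i=1$, and for $i\ge2$ it can be removed at the price of a factor $K^{1/i}$.
The algorithm is a deterministic reduction to sparse matrix rank, and the converse reduction
also holds. Persistence to constant relative accuracy thus has the complexity of a single
Betti number. If the Betti number after each cell is supplied, we also find the Top-$K$ bars
of $\Lam^iM$ exactly in $\Ot(n^2)$ Monte Carlo time, for fixed $i$ and $K\le\sqrt n$.
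\end{abstract}

\section{Introduction}

The bars of the pointwise exterior power $\Lam^iM$ of a persistence module are the $i$-fold
overlaps of the bars of $M$. Maruyama \cite{Mar25} proposed their $K$ largest lengths
$L_1\ge\dots\ge L_K$ as a stable summary, and showed how to extract them from the barcode
$B(M)$ in near-linear time. The aim is to avoid paying for features that will be discarded.

Data, however, arrive as a filtration, and the dominant cost is that of computing $B(M)$.
For a complex of size $n$, the best published worst-case bound is matrix multiplication time
$O(n^\omega)$ \cite{MMS11,MS24}; see \cite{KM26} for a recent account. A single Betti number
is equivalent to the rank of a sparse matrix \cite{EP14}, whose cost $R(n)$ is $\Ot(n^2)$ over
a finite field \cite{Wie86,KS91}. This leads to the question studied here: \emph{can the
Top-$K$ length vectors be obtained from the filtration at the cost of one Betti number?}

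The closest earlier result is due to Chen and Kerber \cite{CK13} (see also \cite{CK22}). They
find the bars of $M$ of length at least $\Gamma$ exactly, in time $O(C\,R(n)\log n)$, where $C$
counts the bars of length at least $(1-\delta)\Gamma$ for a constant $\delta$. The number $C$
can be of order $n$ even if only the longest bar is wanted. Approximation schemes such as
\cite{She13,VT21,KM26} measure the error against a global scale or against the filtration
value, and so they lose short bars. Exterior powers add a further difficulty. The long bars
$[0,T+1)$ and $[T,2T)$ overlap in a bar of length $1$, so even a small relative error in every
bar of $M$ gives no relative control of $\Lam^2M$.

Our contributions are the following. They assume a fixed finite field, finite bars and integer
values at most $\Phi$. The notation $\Ot$ hides polylogarithmic factors, including powers of
$\log\Phi$, and all near-quadratic bounds are Monte Carlo.
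\begin{enumerate}
\item[(i)] We define a \emph{sketch} of a barcode and prove that it approximates every bar, the
Betti curve, and the bar counts of exterior powers, all with relative error
(Theorem~\ref{thm:structure}).
\item[(ii)] We compute a sketch from the filtration in time $\Ot((\eps^{-2}+i/\eps)R(n))$,
whatever the number of bars. Its lengths in layer $i$ satisfy
\[
(1-\eps)\,L_{\lfloor(1+\eps)K\rfloor}\ \le\ \Lt_K\ \le\ (1+\eps)\,L_K
\qquad\text{for all }K .
\]
The index on the left can be replaced by $K$ when $i=1$. For $i\ge2$ this can be done for the
first $K$ entries in time $\Ot((\eps^{-2}+iK^{1/i})R(n))$ (Theorem~\ref{thm:main}).
\item[(iii)] Given the Betti number after each cell, we find the exact Top-$K$ bars in
$\Ot(n^2)$ time, for fixed $i$ and $K\le\sqrt n$ (Theorem~\ref{thm:exact}). With no such extra
input, we find the largest Betti number along the filtration exactly in $\Ot(n^2)$ time, and
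$L_1$ up to a factor $1+\eps$ in $\Ot(n^2/\eps)$ time however large $i$ is
(Theorem~\ref{thm:peak}).
\item[(iv)] We show that computing a sketch is at least as hard as sparse rank. Among
deterministic algorithms that only query ranks of time windows, our dependence on both
accuracy parameters of the sketch is optimal up to logarithms
(Propositions~\ref{prop:rank} and~\ref{prop:window}).
\end{enumerate}

Several ingredients are borrowed. Counting bars in a rectangle by four ranks, and locating them
by bisection, is the method of \cite{CK13}, which rests on \cite{CEM06}. The locality of short
bars underlies the chunk algorithm \cite{BKR14}. Our boxes are a one-dimensional
well-separated pair decomposition \cite{CK95}, and geometrically spaced quantiles are familiar
from streaming algorithms \cite{GZ03}. The step that joins these ideas to exterior powers is
an uncrossing argument: for overlaps below the scale of a box, its bars can be re-paired into
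a nested chain, and a chain is well described by a few quantiles.

We first fix the setting, then prove the structure theorem and give the algorithm. The Top-$K$
guarantees, the exact results and the lower bounds follow in that order.

\section{Basic Concepts and Preliminary Results}\label{sec:prelim}

Fix a finite field $\F$ and a degree $p$. A \emph{filtered complex} is a chain complex over
$\F$ with an ordered homogeneous basis of \emph{cells} $\sigma_1,\sigma_2,\dots$, in which the
boundary of each cell involves only earlier cells. The cells carry integer values
$0\le f_1\le f_2\le\dots\le\Phi$, where $\Phi\ge2$. The \emph{size} $n$ is the number of cells
plus the number of nonzero boundary coefficients. For a simplicial or cubical filtration of
bounded dimension, $n$ is proportional to the number of cells.

Let $M_t$ be the $p$-th homology of the cells of value at most $t$, and write $B=B(M)$. Bars
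are closed--open. We assume that the whole complex has $H_p=0$, so that all bars are finite.
This can always be arranged by \emph{coning}: for each cell $\sigma$ add a cell $\hat\sigma$ of
value $\Phi$ with $\partial\hat\sigma=\sigma-\widehat{\partial\sigma}$. This truncates the
infinite bars at $\Phi$ and at most triples the size.

For $s\le t$, let $\rho(s,t)$ be the number of bars containing $[s,t]$. The \emph{Betti curve}
is $t\mapsto\rho(t,t)$.

\subsection{Counting the bars of an exterior power}

The barcode of $\Lam^iM$ consists of the nonempty intersections of the $i$-element subfamilies
of $B$, where equal bars count as distinct members \cite[Theorem~1]{Mar25}. For $\ell\ge0$, let
$N_i(B,\ell)$ be the number of such subfamilies whose intersection is longer than $\ell$. Let
$L_K=L_K(B,i)$ be the $K$-th largest bar length of $\Lam^iM$, or $0$ if there are fewer than
$K$ bars. Then
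\begin{equation}\label{eq:LN}
L_K(B,i)>\ell\iff N_i(B,\ell)\ge K .
\end{equation}
Given at most $n$ bars and a fixed $i\ge2$, the $K$ longest bars of the $i$-th exterior power
can be listed in time $O((n+K)\log n)$ \cite[Section~4]{Mar25}. For $i=1$ one sorts.

The next lemma follows from the anchoring at the last birth used in \cite{Mar25}.

\begin{lemma}[Uncrossing]\label{lem:uncross}
$N_i(B,\ell)$ depends only on the multiset of births and the multiset of deaths of the bars
longer than $\ell$.
\end{lemma}

\begin{proof}
Only these bars contribute. List them as $[b_r,d_r)$ with $b_1\le b_2\le\cdots$. A subfamily
with largest index $r$ is counted exactly when its other members $s<r$ satisfy $d_s>b_r+\ell$.
If $d_s\le b_r+\ell$, then $b_s<d_s-\ell\le b_r$, and hence $s<r$. The number of admissible $s$
is therefore $c_r=r-1-\#\{s:d_s\le b_r+\ell\}$, and $N_i(B,\ell)=\sum_r\binom{c_r}{i-1}$.
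\qed
\end{proof}

\subsection{Window ranks}

Let $D$ be the matrix of $\partial_{p+1}$. The standard reduction \cite{EH10} adds multiples of
nonzero reduced columns to later columns until the nonzero columns have distinct lowest
nonzero entries. If the lowest entry of column $v$ is in row $u$, then $(u,v)$ is a
\emph{pair}, with birth cell $\sigma_u$, death cell $\sigma_v$ and length $f_v-f_u$. The pairs
of positive length give the bars $[f_u,f_v)$.

The \emph{window} $[s,t]$ is the submatrix of $D$ whose rows and columns have values in
$[s,t]$. Let $w(s,t)$ be its rank, with $w(s,t)=0$ for $s>t$.

\begin{lemma}[cf.\ \cite{CEM06,CK13}]\label{lem:window}
$w(s,t)$ is the number of pairs with $s\le f_u$ and $f_v\le t$. Hence, for integers
$s\le s'<t\le t'$, the number of bars born in $[s,s']$ and dying in $[t,t']$ is
\begin{equation}\label{eq:rect}
w(s,t')-w(s'+1,t')-w(s,t-1)+w(s'+1,t-1).
\end{equation}
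\end{lemma}

\begin{proof}
Take the rows of value at least $s$ and the columns of value at most $t$. Since boundaries
involve only earlier cells, all nonzero entries of this submatrix lie in the window. The
reduction preserves its rank. After the reduction, its nonzero columns are those of the stated
pairs, and they are independent. Formula \eqref{eq:rect} is inclusion--exclusion.
\qed
\end{proof}

\subsection{Computational model}

We use a RAM whose words hold a filtration value. The size of a matrix is its number of rows,
columns and nonzero entries together. Let $R(n)\ge n$ bound the time to find the rank of a
matrix of size at most $n$, with $R(n)/n$ nondecreasing. The notation $\Ot$ hides factors
polylogarithmic in $n$, $\Phi$ and the other parameters. Randomized algorithms work in an
extension of $\F$ of logarithmic degree. They succeed \emph{with high probability}, meaning at
least $1-n^{-c}$ for any prescribed constant $c$. We use two published tools.

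\paragraph{Black-box rank \cite{Wie86,KS91}.}
Suppose that a matrix has $O(n)$ rows and columns, and that it and its transpose can be applied
to a vector in time $\Ot(n)$. Then its rank can be found with high probability in time
$\Ot(n^2)$ and space $\Ot(n)$. In particular we may take $R(n)=\Ot(n^2)$.

\paragraph{Implicit inverse \cite{EGGSV06,EGGSV07}.}
Let $A$ be invertible of size at most $n$. With high probability, in time $\Ot(n^2)$, one can
compute
\begin{enumerate}
\item[(I1)] dense square matrices $Y,Z$ with $A^{-1}=YZ$;
\item[(I2)] a representation that yields any row or column of $A^{-1}$ in time $\Ot(n^{3/2})$.
\end{enumerate}
Both come from \cite[Corollary~3.1 and Section~4]{EGGSV07}. Up to preconditioners that can be
applied in time $\Ot(n)$, it writes $A^{-1}=\mathcal K H^{-1}\mathcal K'$, with
$\mathcal K,\mathcal K'$ block Krylov and $H$ block Hankel, for any block size. For block size
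$1$, the Krylov matrices take $O(n)$ matrix--vector products, and $H^{-1}$ can be applied to
each column of $\mathcal K'$ in time $\Ot(n)$. This gives (I1). Block size about $\sqrt n$, used
for $A$ and for its transpose, gives (I2) by \cite[Corollary~3.2]{EGGSV06}. These two facts are
needed only for Theorem~\ref{thm:exact}.

\section{Structural Decomposition into Boxes and Chains}\label{sec:structure}

Fix a length accuracy $\delta\in(0,1)$ and a count accuracy $\eta\in(0,1)$.

\subsection{Boxes}

For integers $h,x\ge0$ put $I_{h,x}=\{x2^h,\dots,(x+1)2^h-1\}$. A \emph{box of level $h$} is a
product $I\times I'=I_{h,x}\times I_{h,y}$ such that
\[
\lfloor y/2\rfloor-\lfloor x/2\rfloor\le1
\qquad\text{and}\qquad
y-x\ge\begin{cases}1&\text{if }h=0,\\ 2&\text{if }h\ge1.\end{cases}
\]
Its \emph{span} is $[\min I,\max I']$ and its \emph{core} is $[\max I,\min I')$. A bar $[b,d)$
lies in the box if $(b,d)\in I\times I'$. Such a bar contains the core.

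\begin{lemma}\label{lem:boxes}
Every bar lies in exactly one box, whose level is at most $\log_2\Phi$. The core of a box of
level $h$ has length at least $2^h$. Each integer belongs to the spans of at most nine boxes of
each level.
\end{lemma}

\begin{proof}
For a bar $[b,d)$ put $a_h=\lfloor d/2^h\rfloor-\lfloor b/2^h\rfloor$. Then $a_0\ge1$, and
$a_h=0$ once $2^h>\Phi$. Also $a_{h+1}\ge2$ implies $a_h\ge3$. So the levels $h\ge1$ with
$a_h\ge2$ form a segment $\{1,\dots,h^*\}$, where $h^*=0$ if there are none. The definition of
a box is met at level $h^*$ and at no other level. The core has length
$(y-x-1)2^h+1\ge2^h$. Finally $y-x\in\{1,2,3\}$, so an interval $I_{h,z}$ lies in at most
$2+3+4$ spans of level $h$.
\qed
\end{proof}

\subsection{Rounding nested chains}

For $g\ge1$, the \emph{marked ranks} in $\{1,\dots,g\}$ are given by $q_0=1$ and
$q_{k+1}=\min\{g,\lceil(1+\eta)q_k\rceil\}$. There are $O(\eta^{-1}\log(2g))$ of them. Let
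$j^+$ be the least marked rank that is at least $j$. Let $j^-$ be the greatest marked rank that
is at most $j$, and put $0^-=0$. If $q_k\le j<q_{k+1}$ then $j<(1+\eta)q_k$, so
\begin{equation}\label{eq:marked}
j-j^-\le\eta j\qquad(0\le j\le g).
\end{equation}
If $g\le1/\eta$, every rank is marked.

A \emph{chain} is a family of bars $J_1\supseteq\dots\supseteq J_g$. To \emph{round} it is to
replace each $J_j$ by $J_{j^+}$.

\begin{proposition}\label{prop:chains}
Let $E^+$ be obtained from a barcode $E$ by rounding any number of disjoint subfamilies, each
of which is a chain. Then $N_i(E^+,\ell)\ge(1-i\eta)N_i(E,\ell)$ for all $i\ge1$ and
$\ell\ge0$.
\end{proposition}

\begin{proof}
We may assume $i\eta<1$. Call an $i$-element subfamily \emph{good} if its intersection is
longer than $\ell$. Its \emph{type} records the number $k_C$ of members that it takes from each
chain $C$. Fix a type, and round the chains one at a time.

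Consider the step at which $C$ is rounded, and put $k=k_C$. If $k=0$, the number of good
subfamilies of our type does not change. Otherwise fix the members outside $C$. Because $C$ is
nested, there is a threshold $j\in\{0,\dots,g\}$ such that a set of $k$ ranks completes these
members to a good subfamily exactly when it lies in $\{1,\dots,j\}$. After the rounding, it
does so exactly when it lies in $\{1,\dots,j^-\}$. If $j\ge k$, a uniformly random $k$-subset
of $\{1,\dots,j\}$ contains a rank above $j^-$ with probability at most $k(j-j^-)/j$. By
\eqref{eq:marked},
\[
\binom{j^-}{k}\ \ge\ (1-k\eta)\binom{j}{k},
\]
and this is trivially true for $j<k$. Summing over the members outside $C$, we see that the
step keeps at least a fraction $1-k_C\eta$ of the good subfamilies of our type. All steps
together keep at least $\prod_C(1-k_C\eta)\ge1-i\eta$ of them, since $\sum_Ck_C\le i$. Now sum
over the types.
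\qed
\end{proof}

The loss does not depend on the number of chains or on the way their endpoints interleave.

\subsection{Sketches}

Cut each side of a box of level $h$ into \emph{slots} of $\lceil\delta2^{h-1}\rceil$
consecutive integers, the last of which may be shorter. A side has at most
$\lceil2/\delta\rceil$ slots, and two integers in one slot differ by less than
$\delta2^{h-1}$. A \emph{tile} is the product of a birth slot and a death slot.

Suppose that the box holds $g\ge1$ bars of $B$. Sort their births and deaths
\emph{separately}, as $b_1\le\dots\le b_g$ and $d_1\ge\dots\ge d_g$. Define
\begin{equation}\label{eq:endpoints}
\begin{aligned}
\tilde b_j&=\min\{\,b_{j^+},\ \text{last integer of the slot of }b_j\,\},\\
\tilde d_j&=\max\{\,d_{j^+},\ \text{first integer of the slot of }d_j\,\}.
\end{aligned}
\end{equation}
Each endpoint stays in its slot, and
\begin{equation}\label{eq:sandwich}
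[b_{j^+},d_{j^+})\ \subseteq\ [\tilde b_j,\tilde d_j)\ \subseteq\ [b_j,d_j).
\end{equation}
Match the $\tilde b_j$ with the $\tilde d_j$ in any way that gives each tile as many bars as it
has in $B$. The true matching shows that this is possible. The union of the resulting bars over
all boxes is a \emph{$(\delta,\eta)$-sketch} of $B$.

\begin{theorem}[Structure of sketches]\label{thm:structure}
Let $\Bt$ be a $(\delta,\eta)$-sketch of $B$, and let $\tilde\rho(s,t)$ count its bars
containing $[s,t]$.
\begin{enumerate}
\item[(a)] There is a bijection $B\to\Bt$ that moves each endpoint of each bar $[b,d)$ by at
most $\delta(d-b)/2$.
\item[(b)] For all $i\ge1$ and $\ell\ge0$,
\[
N_i(\Bt,(1-\delta)\ell)\ge(1-i\eta)N_i(B,\ell),
\qquad
N_i(B,(1-\delta)\ell)\ge N_i(\Bt,\ell).
\]
\item[(c)] For all $s\le t$, with $e=\delta(t-s)/2$,
\[
\tilde\rho(s+e,t-e)\ge(1-\eta)\rho(s,t),
\qquad
\rho(s+e,t-e)\ge\tilde\rho(s,t).
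\]
In particular, $(1-\eta)\rho(t,t)\le\tilde\rho(t,t)\le\rho(t,t)$ for every $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Match the bars of $B$ and $\Bt$ within each tile. At level $h$, endpoints move by less than
$\delta2^{h-1}$, while bars have length at least $2^h$. This proves (a).

For (b), call a box \emph{wide} if $2^h>\ell$ and \emph{narrow} otherwise. Split
$B=B_{\rm w}\sqcup B_{\rm n}$ and $\Bt=\Bt_{\rm w}\sqcup\Bt_{\rm n}$ accordingly. In a wide
box, every matching of births with deaths gives bars longer than $\ell$. By
Lemma~\ref{lem:uncross}, when evaluating $N_i(\cdot,\ell)$ we may therefore replace its true
bars by the chain $[b_j,d_j)$, and its sketch bars by the bars $[\tilde b_j,\tilde d_j)$.
Shrinking bars cannot increase $N_i$. So \eqref{eq:sandwich} and
Proposition~\ref{prop:chains} give, for every barcode $E$,
\begin{equation}\label{eq:wide}
(1-i\eta)\,N_i(B_{\rm w}\sqcup E,\ell)\ \le\ N_i(\Bt_{\rm w}\sqcup E,\ell)
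\ \le\ N_i(B_{\rm w}\sqcup E,\ell).
\end{equation}
In a narrow box, the bijection of (a) moves endpoints by at most $\delta\ell/2$. Exchanging
$B_{\rm n}$ and $\Bt_{\rm n}$, in either direction, thus shortens any intersection by at most
$\delta\ell$. Taking $E=B_{\rm n}$ and then $E=\Bt_{\rm n}$ in \eqref{eq:wide}, we obtain
\begin{align*}
(1-i\eta)N_i(B,\ell)&\le N_i(\Bt_{\rm w}\sqcup B_{\rm n},\ell)\le N_i(\Bt,(1-\delta)\ell),\\
N_i(\Bt,\ell)&\le N_i(B_{\rm w}\sqcup\Bt_{\rm n},\ell)\le N_i(B,(1-\delta)\ell).
\end{align*}

For (c), use the same split with $\ell=t-s$. In a narrow box, the partner of a bar containing
$[s,t]$ contains $[s+e,t-e]$. In a wide box, a bar with $d\le t$ has $b<s$. The number of its
bars containing $[s,t]$ is therefore $\#\{b\le s\}-\#\{d\le t\}$, whatever the matching. If
this number is $j$ for $B$, then by \eqref{eq:sandwich} it lies between $j^-\ge(1-\eta)j$ and
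$j$ for $\Bt$. A bar containing $[s,t]$ also contains $[s+e,t-e]$, so summing over the boxes
proves (c).
\qed
\end{proof}

\section{The \textsc{Sketch} Algorithm}\label{sec:algorithm}

Within a box, a sketch requires only the tile counts and the endpoints of marked rank.
Algorithm~\ref{alg:sketch} obtains both from windows inside the span of the box.

\begin{algorithm}[!h]
\caption{\textsc{Sketch}}\label{alg:sketch}
\begin{algorithmic}[1]
\REQUIRE Filtered complex, accuracies $\delta,\eta\in(0,1)$
\FOR{each box $I\times I'$ whose two sides both contain a filtration value}
  \STATE count the bars in each tile by \eqref{eq:rect}; let $g$ be the total
  \IF{$g\ge1$}
    \FOR{each marked rank $q\le g$}
      \STATE $b_q\gets$ least $x\in I$ with at least $q$ bars in $[\min I,x]\times I'$
      \STATE $d_q\gets$ greatest $y\in I'$ with at least $q$ bars in $I\times[y,\max I']$
    \ENDFOR
    \STATE read the slots of all $b_j,d_j$ from the tile counts; evaluate \eqref{eq:endpoints}
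    \STATE for each tile with count $c$, output $c$ bars formed from unused $\tilde b_j$ and
           unused $\tilde d_j$ in its two slots
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correctness and complexity]\label{thm:algorithm}
Algorithm~\ref{alg:sketch} computes a $(\delta,\eta)$-sketch of $B$ in time
\[
\Ot\bigl((\delta^{-2}+\eta^{-1})\,R(n)\bigr).
\]
It is deterministic apart from its rank computations. With black-box rank it takes time
$\Ot((\delta^{-2}+\eta^{-1})n^2)$ and space $\Ot(n)$, and it succeeds with high probability.
\end{theorem}

\begin{proof}
The boxes that are skipped hold no bars. In any other box, the row and column sums of the tile
counts give the numbers of births and deaths in each slot. They thus determine the slot of
every $b_j$ and $d_j$, and they ensure that line~9 uses every endpoint exactly once. The output
is a sketch by definition.

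Lines 5 and 6 are carried out by bisection, using \eqref{eq:rect}. A box therefore needs
\[
Q=O(\delta^{-2}+\eta^{-1}\log n\log\Phi)
\]
window ranks, all inside its span. For a box $G$, let $n_G$ count the cells with values in its
span together with the nonzero coefficients of their boundaries, so that $1\le n_G\le n$. Each
of its windows has size at most $n_G$ and can be written down in time $\Ot(n_G)$. By
Lemma~\ref{lem:boxes}, $\sum_Gn_G\le9n(1+\log_2\Phi)$. The ranks cost at most
\[
Q\sum_GR(n_G)\ \le\ Q\,\frac{R(n)}{n}\sum_Gn_G\ =\ O\bigl(Q\,R(n)\log\Phi\bigr).
\]
Listing the boxes and forming the output take time $\Ot(n)$. For the space bound, we store one
window at a time and only the nonzero tile counts. Repeating each randomized rank computation
logarithmically often makes all of them correct with high probability.
\qed
\end{proof}

For fixed $\delta$ and $\eta$, part (a) of Theorem~\ref{thm:structure} already gives the whole
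barcode to relative accuracy in near-quadratic time. For the Betti curve no assumption on the
values is needed, since real values can be replaced by their positions in sorted order.

\section{Relative Stability of the Top-$K$ Length Vector}\label{sec:stability}

The stability theorem of \cite{Mar25} bounds the additive change of the Top-$K$ vector. Passing
to a sketch changes it only multiplicatively. Write $L_K=L_K(B,i)$ and $\Lt_K=L_K(\Bt,i)$.

\begin{proposition}\label{prop:topk}
For a $(\delta,\eta)$-sketch and all $i,K\ge1$:
\begin{enumerate}
\item[(a)] $(1-\delta)\Lt_K\le L_K$;
\item[(b)] if $i\eta<1$, then $\Lt_K\ge(1-\delta)L_{K'}$, where
$K'=1+\lfloor(K-1)/(1-i\eta)\rfloor$;
\item[(c)] if $i=1$ or $\binom{\lfloor1/\eta\rfloor}{i}\ge K$, then $\Lt_K\ge(1-\delta)L_K$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use \eqref{eq:LN} and Theorem~\ref{thm:structure}(b). If $0\le\ell<\Lt_K$, then
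$N_i(B,(1-\delta)\ell)\ge K$, which gives (a). If $0\le\ell<L_{K'}$, then
$N_i(\Bt,(1-\delta)\ell)\ge(1-i\eta)K'>K-1$, which gives (b).

For $i=1$, part (c) follows from Theorem~\ref{thm:structure}(a). Otherwise put
$m=\lfloor1/\eta\rfloor$, let $0\le\ell<L_K$, and consider the boxes that are wide for $\ell$.
If one of them holds at least $m$ bars, its sketch bars all contain its core, so
$N_i(\Bt,\ell)\ge\binom mi\ge K$. If none does, every rank in every wide box is marked. Then
$\Bt_{\rm w}$ has the same births and deaths as $B_{\rm w}$, and Lemma~\ref{lem:uncross} gives
\[
K\le N_i(B,\ell)=N_i(\Bt_{\rm w}\sqcup B_{\rm n},\ell)\le N_i(\Bt,(1-\delta)\ell).
\]
In both cases $\Lt_K>(1-\delta)\ell$.
\qed
\end{proof}

\begin{theorem}[Top-$K$ from the filtration]\label{thm:main}
Consider a filtered complex of size $n$ over $\F$, with finite bars and integer values at most
$\Phi$. Let $i\ge1$ and $\eps\in(0,1)$.
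\begin{enumerate}
\item[(a)] In time $\Ot((\eps^{-2}+i/\eps)R(n))$ one can compute a sketch with
\[
(1-\eps)L_{\lfloor(1+\eps)K\rfloor}\le\Lt_K\le(1+\eps)L_K\qquad\text{for all }K\ge1 .
\]
For $i=1$ the left side can be replaced by $(1-\eps)L_K$.
\item[(b)] For $i\ge2$ and a given $K$, in time $\Ot((\eps^{-2}+iK^{1/i})R(n))$ one can compute
a sketch with $(1-\eps)L_k\le\Lt_k\le(1+\eps)L_k$ for all $k\le K$.
\end{enumerate}
One may take $R(n)=\Ot(n^2)$, with success with high probability. For fixed $i$, the vector
$(\Lt_1,\dots,\Lt_K)$ is then listed in time $O((n+K)\log n)$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:algorithm} and Proposition~\ref{prop:topk} with $\delta=\eps/2$, noting
that $1/(1-\eps/2)\le1+\eps$. For (a) take $\eta=\eps/(2i)$, so that
$K'\le\lfloor(1+\eps)K\rfloor$. For (b) take $\eta=1/m$ with $m=\lceil iK^{1/i}\rceil$, so that
$\binom mi\ge(m/i)^i\ge K$. To list the vector, run the algorithm of \cite{Mar25} on the sketch.
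\qed
\end{proof}

\section{Exact Extraction and Layers of Large Order}\label{sec:exact}

The two results of this section use the boundary matrix in ways other than through its window
ranks.

\subsection{Exact Top-$K$ from the cellwise Betti numbers}

Suppose that $\dim H_p$ is known after the insertion of each cell. Its increases mark the birth
cells and its decreases mark the death cells, but they do not tell us which are paired. We
recover the long pairs from the extreme nonzero entries of an inverse matrix.

Say that $(u',v')$ \emph{encloses} $(u,v)$ if $u'\le u$ and $v'\ge v$. The word \emph{maximal}
refers to this order. For a set $S$ of pairs, let $A_S$ be the submatrix of $D$ on the birth and
death cells of $S$. The next lemma is an instance of the Bruhat decomposition (cf.\
\cite{DPS17}).

\begin{lemma}\label{lem:inverse}
Let $S$ be obtained from the set of all pairs by repeatedly deleting a maximal pair. Then $A_S$
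is invertible, and the maximal pairs of $S$ are the maximal positions $(u,v)$ with
$X[v,u]\ne0$, where $X=A_S^{-1}$. Deleting such a pair replaces $X$ by
\begin{equation}\label{eq:schur}
X'=X-X[\cdot,u]\,X[v,\cdot]\,/\,X[v,u],
\end{equation}
with the zero row $v$ and the zero column $u$ removed.
\end{lemma}

\begin{proof}
We show by induction that $A_S$ is invertible and that, for all $u$ and $v$,
\begin{equation}\label{eq:corner}
\rank X[{\ge}v,{\le}u]=\#\{\text{pairs of $S$ enclosing }(u,v)\}.
\end{equation}
This implies the claim on maximal positions, because a position is then enclosed by a nonzero
position exactly when it is enclosed by a pair. The ranks in \eqref{eq:corner} do not change
when $X$ is multiplied on either side by an invertible upper triangular matrix.

First let $S$ contain all pairs. The reduction adds only death columns to other columns. Hence
$A_SV=U\Pi$, where $U$ and $V$ are invertible and upper triangular, and $\Pi$ is the permutation
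matrix of the pairing. So $X=V\Pi^{\mathsf T}U^{-1}$, which gives \eqref{eq:corner}.

Now let $(u,v)$ be maximal in $S$. Column $u$ of $X$ vanishes below row $v$, and row $v$
vanishes to the left of column $u$. We can thus clear the rest of this column and row by upper
triangular row and column operations. The result is $X'$ together with the single entry
$X[v,u]$. So $X'$ satisfies \eqref{eq:corner} for $S\setminus\{(u,v)\}$. By the block inversion
formula, $X'$ without row $v$ and column $u$ is the inverse of $A_{S\setminus\{(u,v)\}}$.
\qed
\end{proof}

\begin{lemma}\label{lem:peel}
Given the birth and death cells of a set $S$ as in Lemma~\ref{lem:inverse}, each of the
following can be done in time $\Ot(n^2)$ with high probability.
\begin{enumerate}
\item[(a)] Find all maximal pairs of $S$.
\item[(b)] Given $\ell\ge0$ and $K\le\sqrt n$, list $K$ pairs of $S$ longer than $\ell$, or all
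of them if there are fewer.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $X=YZ$ by (I1), and choose independent random field elements $c_u$. In time $O(n^2)$,
tabulate the prefix sums $\sum_{u'\le u}c_{u'}Z[\cdot,u']$. Any value
\[
\tau(v,u)=\sum_{u'\le u}c_{u'}X[v,u']
\]
is then one inner product, which costs $O(n)$. With high probability, for all $u$ and $v$, we
have $\tau(v,u)\ne0$ exactly when $X[v,{\le}u]\ne0$.

For (a), bisection finds the first nonzero entry of each row in time $O(n\log n)$. The maximal
nonzero positions are the maximal ones among these entries.

For (b), let $u(v)$ be the last birth cell with $f_v-f_{u(v)}>\ell$. Compute
$\tau_v=\tau(v,u(v))$ for all rows, with $\tau_v=0$ if there is no such cell. If all $\tau_v$
vanish, no pair is longer than $\ell$, since such a pair would be enclosed by a maximal one.
Otherwise take the last $v$ with $\tau_v\ne0$, compute row $v$, and let $u$ be its first nonzero
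column. Then $f_v-f_u>\ell$. Any nonzero position enclosing $(u,v)$ is also longer than $\ell$,
so it equals $(u,v)$ by the choice of $v$ and $u$. Thus $(u,v)$ is a maximal pair. Report it,
compute column $u$, delete the pair by \eqref{eq:schur}, and repeat at most $K$ times.

The updates \eqref{eq:schur} are stored as rank-one terms. A row or column of the current
matrix then costs $\Ot(n^{3/2}+Kn)$ by (I2). After a deletion, all the test values are updated
in time $O(n)$ from the deleted column and the weighted prefix sums of the deleted row. The
total time is $\Ot(n^2+Kn^{3/2}+K^2n)=\Ot(n^2)$. In an error-free run, the sequence of matrices
does not depend on the $c_u$. A union bound over the $O(Kn)$ linear forms tested in that run
therefore bounds the probability of error.
\qed
\end{proof}

\begin{theorem}[Exact Top-$K$]\label{thm:exact}
In the setting of Section~\ref{sec:prelim}, suppose that $\dim H_p$ is given after each cell.
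For fixed $i\ge1$ and $K\le\sqrt n$, the $K$ longest bars of $\Lam^iM$ (all of them if there are
fewer, with ties broken arbitrarily) can be computed in time $\Ot(n^2)$ with high probability.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:peel}(a) $i-1$ times, each time deleting all maximal pairs. Let $S_0$ be
the set of deleted pairs and $S$ the rest. Every pair of $S$ is enclosed by $i-1$ distinct pairs
of $S_0$, one from each round.

By bisection with Lemma~\ref{lem:peel}(b), find the least integer $\ell^*\ge0$ such that fewer
than $K$ pairs of $S$ are longer than $\ell^*$. Let $S_1$ consist of these pairs and, if
$\ell^*>0$, of $K$ pairs longer than $\ell^*-1$ as well. Let $B'\subseteq B$ be the bars of
$S_0\cup S_1$.

If $\ell\ge\ell^*$, then $B'$ contains every bar longer than $\ell$, so
$N_i(B',\ell)=N_i(B,\ell)$. If $0\le\ell<\ell^*$, then $S_1$ has at least $K$ pairs longer than
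$\ell$. Each of them, together with $i-1$ enclosing pairs from $S_0$, gives a different
subfamily counted by $N_i(B',\ell)$. So both counts are at least $K$. By \eqref{eq:LN}, $B'$ and
$B$ have the same Top-$K$ vector in layer $i$. Since $B'\subseteq B$, running the algorithm of
\cite{Mar25} on $B'$ returns the required bars.
\qed
\end{proof}

For a filtration of a triangulated $3$-sphere, the cellwise Betti numbers take near-linear time
\cite{DE95}. In that case Theorem~\ref{thm:exact} applies to $H_1$ with no extra input.

\subsection{The longest bar in a layer of any order}

The cost in Theorem~\ref{thm:main} grows with $i$. For $K=1$ we can remove this dependence by
testing many rank inequalities with one matrix.

\begin{lemma}\label{lem:stair}
Let $A$ have size $O(n)$ and $c$ columns, and let $\nu(j)$ be the nullity of its first $j$
columns. Given integers $\gamma(1),\dots,\gamma(c)$, one can decide in time $\Ot(n^2)$, with
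high probability, whether $\nu(j)\le\gamma(j)$ for all $j$.
\end{lemma}

\begin{proof}
Since $\nu$ is nondecreasing, we may replace $\gamma(j)$ by $\min_{j'\ge j}\gamma(j')$. Compute
$z=\nu(c)$, and reject if $\gamma(1)<0$ or $\gamma(c)<z$. Otherwise accept if $z=0$. Let
$p_1<\dots<p_z$ be the unknown positions at which $\nu$ increases, and let $t_k$ be the first
$j$ with $\gamma(j)\ge k$. We must decide whether $p_k\ge t_k$ for all $k\le z$. Replacing $t_k$
by $\max\{t_k,t_{k-1}+1\}$ for $k=2,\dots,z$ in turn does not change this condition. So we may
assume $t_1<\dots<t_z$.

Define a $z\times c$ matrix by $G[k,j]=y_{j-t_k}x_j$, where the $x_j$ and $y_0,y_1,\dots$ are
indeterminates and $y_m=0$ for $m<0$. Let the columns of $W$ be a basis of $\ker A$ whose $k$-th
vector has its last nonzero entry in position $p_k$. By the Cauchy--Binet formula,
\[
\det(GW)=\sum_{J=\{j_1<\dots<j_z\}}\det\bigl(y_{j_l-t_k}\bigr)_{k,l}\ \det W[J,\cdot]\
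\prod_{j\in J}x_j .
\]
Different terms cannot cancel, as they have different monomials in $x$. By the zero patterns of
the two minors, a nonzero term has $t_k\le j_k\le p_k$ for all $k$. Conversely, suppose that
$p_k\ge t_k$ for all $k$, and take $J=\{p_1,\dots,p_z\}$. Then $W[J,\cdot]$ is triangular and
invertible. In the first minor, the monomial $\prod_ky_{p_k-t_k}$ comes only from the identity
permutation, since the identity is the unique minimizer of $\sum_k(p_{\pi(k)}-t_k)^2$. Hence
$\det(GW)$ is a nonzero polynomial exactly when the condition holds.

This polynomial has degree at most $2z$, so a random substitution preserves its nonvanishing
with high probability. Finally, $GW$ is invertible exactly when the matrix obtained by stacking
$A$ on $G$ has independent columns. Black-box rank decides this, because $G$ consists of rows of
a Toeplitz matrix of order $O(n)$ times a diagonal matrix.
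\qed
\end{proof}

\begin{theorem}[Layers of any order]\label{thm:peak}
In the setting of Section~\ref{sec:prelim}, with high probability:
\begin{enumerate}
\item[(a)] $\max_t\dim M_t$, which is the largest $i$ with $\Lam^iM\ne0$, can be computed
exactly in time $\Ot(n^2)$;
\item[(b)] for any $1\le i\le n$ and $\eps\in(0,1)$, a number $\ell$ with
$\ell\le L_1(B,i)\le(1+\eps)\ell$ can be computed in time $\Ot(n^2/\eps)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For an integer $\ell\ge0$ put $e=1+\lfloor\eps\ell\rfloor$. Let $T(\ell)$ be the statement that
$\rho(s,s+\ell)\ge i$ for some multiple $s$ of $e$. We first show how to decide it.

If $(s-e,s]$ contains no filtration value, lowering $s$ by $e$ does not decrease
$\rho(s,s+\ell)$. So only the at most $n$ remaining multiples matter. Let $\nu_k(t)$ be the
nullity of $\partial_k$ on the cells of value at most $t$, and let $m(t)$ be the number of
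$(p+1)$-cells among them. Up to time $t$ there are $\nu_p(t)$ birth cells and
$m(t)-\nu_{p+1}(t)$ death cells. By Lemma~\ref{lem:window},
\[
\rho(s,s+\ell)=\nu_p(s)+\nu_{p+1}(s+\ell)-m(s+\ell)+w(s+1,s+\ell).
\]
Each cell lies in at most $\lceil\ell/e\rceil=O(1/\eps)$ of these windows, so their ranks cost
$\Ot(n^2/\eps)$ in total. Now sort the columns of $\partial_p\oplus\partial_{p+1}$, using the key
$f$ for $p$-cells and the key $f-\ell$ for $(p+1)$-cells. Then $\nu_p(s)+\nu_{p+1}(s+\ell)$ is the
nullity of the columns with key at most $s$. The negation of $T(\ell)$ is thus a list of known
upper bounds on prefix nullities, and Lemma~\ref{lem:stair} decides it.

The statement $T(0)$ says that $\max_t\dim M_t\ge i$, and it needs no windows. Bisection on $i$
proves (a). For (b), $T(\ell)$ implies $L_1\ge\ell+1$. Conversely, an intersection $[b,d)$ of
length at least $\ell+e$ contains $[s,s+\ell]$, where $s$ is the first multiple of $e$ from $b$
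on. So the failure of $T(\ell)$ implies $L_1\le\ell+e-1\le(1+\eps)\ell$. If $T(0)$ fails, return
$0$. Otherwise, since $T(\Phi)$ fails, bisection finds an $\ell$ for which $T(\ell-1)$ holds and
$T(\ell)$ fails. Return this $\ell$.
\qed
\end{proof}

The number $L_1(B,i)$ is twice the maximum of the $i$-th persistence landscape \cite{Bub15}, so
(b) also approximates the height of any landscape.

\section{Optimality: Sparse Rank and Window Queries}\label{sec:lower}

We first show that a rank computation cannot be avoided.

\begin{proposition}\label{prop:rank}
Let $p\ge1$. The rank of a matrix of size $n$ reduces in linear time to computing a sketch for a
filtered complex of size $O(n)$ with values in $\{0,1\}$. Deciding whether its columns are
independent reduces likewise, with size $O(n+i)$, to approximating $L_1(B,i)$ within any finite
factor.
\end{proposition}

\begin{proof}
Let the matrix have nullity $\kappa$. Append $i-1$ zero columns, use the result as $\partial_p$
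with all cells at value $0$, and cone at value $1$. The barcode consists of $\kappa+i-1$ copies
of $[0,1)$. So $L_1(B,i)>0$ exactly when $\kappa>0$. For $i=1$, any sketch has exactly $\kappa$
bars.
\qed
\end{proof}

Over $\F_2$ and for $p=2$, the construction of \cite{EP14} makes these complexes simplicial.
Together with Theorem~\ref{thm:algorithm}, the proposition shows that sketches of constant
accuracy and sparse rank have the same complexity, up to factors polylogarithmic in $n\Phi$.

A \emph{window algorithm} is a deterministic algorithm that knows the degrees and values of the
cells, and learns about the boundary only by querying $w(s,t)$. Algorithm~\ref{alg:sketch} is an
example. Call a query \emph{large} if its window involves $\Omega(n)$ cells.

\begin{proposition}\label{prop:window}
On complexes of size $\Theta(n)$ with $\Phi=O(n)$, a window algorithm needs in the worst case:
\begin{enumerate}
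\item[(a)] $\Omega(\delta^{-2}/\log n)$ large queries to achieve
Theorem~\ref{thm:structure}(a), if $n^{-1/2}\le\delta\le1/8$;
\item[(b)] $\Omega(\eta^{-1}/\log n)$ large queries to achieve
Theorem~\ref{thm:structure}(c), if $1/n\le\eta\le1/2$;
\item[(c)] $\Omega(n)$ large queries to find $L_1(B,1)$ exactly, even when the cellwise Betti
numbers are given.
\end{enumerate}
\end{proposition}

\begin{proof}
Each instance has a parameter $k$. It has $p$-cells with values below $k$, $(p+1)$-cells with
values above $k$, and $n$ cancelling pairs of cells at value $k$. A window that misses $k$ has
no rows or no columns, so only large queries are informative. A query has $O(n)$ possible
answers. Distinguishing $2^z$ instances therefore takes $\Omega(z/\log n)$ large queries.

For (a), let $k$ be the largest even integer below $1/(2\delta)$. Place $k$ cells at each of the
values $0,\dots,k-1$ and $k+1,\dots,2k$. Any nonnegative integer $k\times k$ matrix with all row
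and column sums $k$ can be realized as the table of bar multiplicities, by taking $D$ to be a
permutation matrix. Choosing each $2\times2$ block to be
$\left(\begin{smallmatrix}2&0\\0&2\end{smallmatrix}\right)$ or
$\left(\begin{smallmatrix}0&2\\2&0\end{smallmatrix}\right)$ gives $2^{k^2/4}$ barcodes.
Endpoints may move by at most $\delta k<1/2$, so the output determines the barcode.

For (b), let $k$ be the largest integer below $1/\eta$. Place $k$ cells at value $0$ and one
cell at each of $k+1,\dots,3k$. Let any $k$ of the later cells kill the early ones, and give the
others zero boundary. This yields $\binom{2k}{k}\ge2^k$ Betti curves. All are bounded by
$k<1/\eta$, so the output determines the curve.

For (c), take $k=n$, one cell at each value in $\{0,\dots,2k\}\setminus\{k\}$, and the bars
$[j,j+k+1)$ for $0\le j<k$. Exchanging the deaths of bars $j$ and $j+1$ increases $L_1$ and
preserves the cellwise Betti numbers. Among integer windows, it changes only $w(j+1,j+k+1)$. All
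$k-1$ of these large queries must therefore be made.
\qed
\end{proof}

Part (c) shows that Theorem~\ref{thm:exact} cannot be obtained from polylogarithmically many
large window queries.

\section{Conclusions}

Decomposing a barcode into boxes and uncrossing each box into a chain gives a sketch that
controls the bars, the Betti curve and the exterior powers with relative error
(Theorem~\ref{thm:structure}). For fixed accuracy, this sketch costs as much as one Betti number,
up to factors polylogarithmic in $n\Phi$ (Theorem~\ref{thm:algorithm} and
Proposition~\ref{prop:rank}). Approximate Top-$K$ vectors are therefore available without the
exact barcode (Theorem~\ref{thm:main}), and any faster algorithm for sparse rank would speed up
their computation.

We have not shown that the \emph{exact} Top-$K$ vector of an arbitrary filtration can be found in
near-quadratic time, even for $K=i=1$. By Theorem~\ref{thm:exact}, for fixed $i$ and
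$K\le\sqrt n$ it would suffice to compute the cellwise Betti numbers in that time. Our bounds are
worst-case bounds, and we have not implemented the algorithms.

\end{document}
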